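# Redundancy of 2CNF Formulae: A Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Liberatore's classification of redundancy problems for 2CNF formulae. Redundancy can be checked in time $O(nm)$ for $n$ variables and $m$ clauses. Two problems about irredundant equivalent subsets (I.E.S.'s), whether one has at most a given size and whether one contains a given clause, are polynomial for formulae with no cycle of implications over distinct variables. With cycles, the first is NP-complete for consistent formulae, and the second for both consistent and inconsistent formulae. The acyclic cases follow from explicit descriptions of all I.E.S.'s. Four of the five hardness results follow from a single graph.

## 1 Introduction

The complexity of redundancy in 2CNF formulae was analyzed by Liberatore [Lib05]. Besides checking whether some clause follows from the others, he considered two problems about the irredundant equivalent subsets (I.E.S.'s) of a formula. The *size* problem asks whether some I.E.S. has at most $k$ clauses. The *presence* problem asks whether some I.E.S. contains a given clause. He distinguished three cases:

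1. inconsistent formulae;
2. consistent formulae that imply a literal;
3. consistent formulae that imply no literal.

Call a formula *acyclic* if it has no cycle of implications over distinct variables. The main results of [Lib05], its time bound and its two complexity tables, can be collected as follows.

**Theorem 1** *For 2CNF formulae with $n$ variables and $m$ clauses:*

1. *redundancy can be checked in time $O(nm)$;*
2. *on acyclic formulae, size and presence are polynomial in all three cases;*
3. *on cyclic formulae, presence is NP-complete in each of the three cases, and size is NP-complete in each of the two consistent cases.*

We prove this theorem without using any result of [Lib05]. The only imported facts are the standard consistency test for 2CNF and the NP-completeness of two graph problems. The proof needs no resolution trees and no preliminary rewriting of unit clauses or implied literals. There are four main simplifications; numbers refer to the arXiv version of [Lib05].

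- For acyclic inconsistent formulae, one maximal path replaces the analyses of intersecting pairs of paths in Sections 5.1 and 6.1. It shows that a clause is in some I.E.S. exactly when it survives the elimination of pure literals.
- For acyclic consistent formulae, one lemma lists all I.E.S.'s. It replaces Lemmas 5–10 and 12–15.
- One graph replaces the four reductions of Theorems 6, 8, 10 and 11 and their two auxiliary graph problems. The three cases of presence share one proof.
- In redundancy checking, two ordinary graph searches replace the search with composite labels.

Several ingredients come from earlier work. From [Lib05] we keep the arguments of our Sections 3.1 and 3.2, the idea of deriving each implied literal by one or two clauses, and the edge count in Section 5.2. Taking a maximal path over distinct variables is the "bicycle" argument of Chvátal and Reed [CR92]. We add that acyclicity forces the bicycle to be minimally inconsistent. The resulting formulae are those of deficiency one in the classification of Abbasizanjani and Kullmann [AK26], which we do not need. Lemma 4 includes the usual argument for transitive reduction [AGU72], a standard tool for binary clauses [HJB10].

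Disjoint paths are used for hardness in [Lib05] and, for related questions, by Kullmann and Clewer [KC26], who also recognize minimally inconsistent 2CNF formulae in linear time. The case left open in [Lib05], size for cyclic inconsistent formulae, is polynomial by a dynamic programming algorithm of Buresh-Oppenheim and Mitchell [BM06]. That algorithm also covers acyclic formulae, for which shortest paths suffice here. We do not treat the open case, nor the two supplementary results of [Lib05] on clauses lying outside the cycles of a cyclic formula (Lemma 19 and Theorem 9).

## 2 Preliminaries

A 2CNF formula is a finite set of clauses $a\vee b$, where $a$ and $b$ are literals and $b\neq\neg a$. The unit clause $a$ is identified with $a\vee a$.

**Definition 1** *A clause $\gamma\in\Pi$ is redundant if $\Pi\setminus\{\gamma\}\models\gamma$. An I.E.S. of $\Pi$ is an equivalent subset of $\Pi$ without redundant clauses, that is, an inclusion-minimal equivalent subset.*

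Every equivalent subset $\Pi'$ contains an I.E.S. of $\Pi$, and this I.E.S. retains all clauses that are irredundant in $\Pi'$. In particular, the size problem can be posed for equivalent subsets. The I.E.S.'s of an inconsistent formula are its minimally inconsistent subsets.

### 2.1 The Implication Graph

The graph of $\Pi$ has the $2n$ literals as nodes. Each clause $a\vee b$ gives the edges $\neg a\to b$ and $\neg b\to a$. Paths do not repeat nodes and may have length zero.

NOTATION: $a\Rightarrow b$ means that there is a path from $a$ to $b$.

If $a\Rightarrow b$, then $\neg b\Rightarrow\neg a$, and every model of $\Pi$ satisfying $a$ satisfies $b$.

**Property 1 ([APT79])** *A 2CNF formula is inconsistent if and only if $x\Rightarrow\neg x\Rightarrow x$ for some variable $x$. This can be tested, and $x$ found, in time $O(m)$.*

The next lemma is also standard. Its argument goes back to [EIS76].

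**Lemma 1** *A consistent 2CNF formula $\Pi$ entails $a\vee b$ if and only if $\neg a\Rightarrow a$, or $\neg b\Rightarrow b$, or $\neg a\Rightarrow b$.*

*Proof.* Each condition is clearly sufficient. Conversely, assume $\Pi\models a\vee b$, and let $R$ be the set of literals reachable from $\neg a$ or $\neg b$.

Suppose that $R$ contains no opposite literals. Change a model of $\Pi$ by making all of $R$ true. A clause containing the negation of a member of $R$ has its other literal in $R$, so the result is still a model. It falsifies $a\vee b$, which is impossible.

Hence $R$ contains some $c$ and $\neg c$. By contraposition, $c$ reaches $a$ or $b$. So one of $\neg a,\neg b$ reaches one of $a,b$, and $\neg b\Rightarrow a$ is equivalent to $\neg a\Rightarrow b$. □

In particular, a consistent formula implies $a$ if and only if $\neg a\Rightarrow a$.

### 2.2 Cyclicity

**Definition 2** *A path is regular if its literals have distinct variables. A cycle is a regular path $l_1\to\cdots\to l_k$ together with an edge $l_k\to l_1$. A formula is acyclic if its graph has no cycle.*

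This is the notion in [Lib05, Section 2.3]. Opposite literals are excluded because every inconsistent formula has a closed walk through such a pair. If all closed walks of binary clauses were counted as cycles, fewer formulae would be acyclic and more would be cyclic. Theorem 1 therefore holds under that reading too.

### 2.3 Acyclic Inconsistent 2CNF Formulae

A literal is *pure* if it occurs in the formula and its negation does not. A minimally inconsistent formula has no pure literal: otherwise we could satisfy the clauses not containing it and then make it true.

**Definition 3** *Let $l_1,\dots,l_k$ be literals with distinct variables, and let $1\le i\le j\le k$. The following set of clauses is a dumbbell:*
$$\gamma_0=l_i\vee l_1,\qquad \gamma_h=\neg l_h\vee l_{h+1}\quad(1\le h<k),\qquad \gamma_k=\neg l_k\vee\neg l_j .$$

**Lemma 2** *A dumbbell has $k+1$ distinct clauses and is minimally inconsistent.*

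*Proof.* The clause $\gamma_0$ and the chain $l_1\to\cdots\to l_k$ imply $l_i$. They therefore imply $l_j$ and $l_k$, contradicting $\gamma_k$. For $0\le h\le k$, making $l_1,\dots,l_h$ true and $l_{h+1},\dots,l_k$ false violates $\gamma_h$ and no other clause. □

**Lemma 3** *If $\Pi$ is an acyclic 2CNF formula without pure literals, then every $\gamma\in\Pi$ belongs to a dumbbell contained in $\Pi$.*

*Proof.* If $\gamma$ is binary, extend one of its edges to a regular path $l_1\to\cdots\to l_k$ that is maximal at both ends. If $\gamma$ is a unit clause, start from $l_1=\gamma$ and extend forward only.

Every variable occurs with both signs, so $\Pi$ has a clause $\neg l_k\vee c$. By maximality, the variable of $c$ is on the path. The literal $c$ itself is not, since that would close a cycle. Hence $c=\neg l_j$ for some $j$. Symmetrically, $\Pi$ has a clause $l_i\vee l_1$; in the unit case we take $\gamma$ itself, with $i=1$.

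If $i>j$, then
$$l_i\to\cdots\to l_k\to\neg l_j\to\cdots\to\neg l_1\to l_i$$
is a cycle, because the index ranges $i,\dots,k$ and $1,\dots,j$ are disjoint. Therefore $i\le j$, and the two clauses together with the path form a dumbbell containing $\gamma$. □

**Corollary 1** *The I.E.S.'s of an acyclic inconsistent 2CNF formula are exactly the dumbbells it contains.*

*Proof.* Dumbbells are I.E.S.'s by Lemma 2. An I.E.S. has no pure literal, so it contains a dumbbell by Lemma 3. By minimality it equals that dumbbell. □

### 2.4 Acyclic Consistent 2CNF Formulae

Let $\Pi$ be consistent and acyclic. Its graph has no closed walk of positive length: by Property 1, a shortest one would contain no opposite literals, and would be a cycle.

A literal $a$ is *implied* if $\Pi\models a$, *refuted* if $\Pi\models\neg a$, and *free* otherwise. Successors of implied literals are implied, and predecessors of refuted literals are refuted. Hence a path between free literals contains only free literals. Moreover, every clause either contains an implied literal or consists of two free literals.

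NOTATION: $N$ is the set of irredundant clauses of $\Pi$ that consist of two free literals.

**Definition 4** *A support of an implied literal $a$ is a subset of $\Pi$ of one of the following forms:*

1. *$\{a\}$;*
2. *$\{\neg b\vee a\}$, where $b$ is implied;*
3. *$\{a\vee b,\ \neg c\vee a\}$, where $b$ and $c$ are free and $b\Rightarrow c$ in $\Pi$.*

**Lemma 4** *The I.E.S.'s of an acyclic consistent 2CNF formula $\Pi$ are exactly the sets obtained by adding to $N$ one support of each implied literal.*

*Proof.* We first show that every equivalent subset $\Pi'$ contains such a set. It contains $N$, since these clauses are irredundant. If $a$ is implied, Lemma 1 gives a path from $\neg a$ to $a$ in $\Pi'$. A path of one edge is a support of the first form. Otherwise, write the path as $\neg a\to b\Rightarrow c\to a$. If $b$ is refuted or $c$ is implied, its first or last clause, respectively, is a support of the second form. If neither holds, $b\Rightarrow c$ shows that both are free. The first and last clauses are then a support of the third form.

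Next we show that every such set is equivalent to $\Pi$. Let $b\Rightarrow c$ with $b$ and $c$ free, and take a longest path from $b$ to $c$. If one of its clauses were redundant, Lemma 1 would let us replace that edge by two or more edges. As there are no closed walks, the result would be a longer path. So the path uses only clauses of $N$.

It follows that $N$ entails all clauses of $\Pi$ made of free literals, and that $N$ together with a support of the third form entails its literal $a$. A support of the second form derives $a$ from an implied literal that is earlier in a topological order of the graph. By induction along this order, all implied literals are entailed. So are all clauses containing them.

Finally, none of these sets properly contains another. Indeed, $a$ is the only implied literal in each clause of a support of $a$, so supports of different literals are disjoint from each other and from $N$. No support of $a$ properly contains another, since only those of the third form have two clauses, and only their clauses contain free literals. □

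### 2.5 Formulae Built from Graphs

All graphs are directed and have no loops. We use two classical results.

**Property 2 ([Kar72])** *Deciding whether a graph has a Hamiltonian cycle is NP-complete.*

**Property 3 ([FHW80])** *Given a graph and distinct nodes $s_1,t_1,s_2,t_2$, deciding whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete.*

Let $D$ be a strongly connected graph with node set $V$, and let $p,q\in V$ be distinct. We regard nodes as variables. For a set $H$ of edges of $D$, let $\Pi_H=\{\neg x\vee y\mid (x\to y)\in H\}$. Identify an assignment with its set of true variables. The models of $\Pi_H$ are then the *closed* sets, those that no edge of $H$ leaves.

The three cases are obtained by adding one of the following sets $\Sigma_i$ to $\Pi_D$. All three formulae are cyclic.

| $i$ | $\Sigma_i$ | models of $\Pi_D\cup\Sigma_i$ | condition $C_i$ on the graph $(V,H)$ |
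|---|---|---|---|
| 1 | $\{p,\ \neg q\}$ | none | $p$ reaches $q$ |
| 2 | $\{\neg p\vee\neg q\}$ | all false | every node reaches $p$ and $q$ |
| 3 | $\emptyset$ | all false, all true | every node reaches every node |

**Lemma 5** *The equivalent subsets of $\Pi_D\cup\Sigma_i$ are the sets $\Pi_H\cup\Sigma_i$ such that $H$ satisfies $C_i$.*

*Proof.* Dropping a clause of $\Sigma_i$ makes $\emptyset$ or $V$ a new model. The least closed set containing a node consists of the nodes it reaches. Hence $C_1$ says that every closed set containing $p$ contains $q$. Likewise, $C_2$ says that every nonempty closed set contains $p$ and $q$, and $C_3$ says that every nonempty closed set is $V$. In each case this means that $\Pi_H\cup\Sigma_i$ has only the models listed. □

We now build the graph used for four of the hardness results. Let $G$ be a graph with distinct nodes $s,t,u,v$. By Property 3, both of the following questions are NP-complete.

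- **(A)** Are there disjoint paths from $s$ to $t$ and from $v$ to $u$?
- **(B)** Are there disjoint paths from $s$ to $u$ and from $v$ to $t$?

Neither pair of paths can use an edge $u\to v$, so we may assume that $G$ has this edge. A positive answer to either question then implies that $s$ reaches $t$, so we may assume this as well.

The graph $G^*$ consists of $G$, two new nodes $p$ and $q$, and the following *auxiliary* edges:

- $u\to p\to s$ and $t\to q\to v$;
- $w\to s$ for each node $w\ne s$ of $G$, and $t\to w$ for each node $w\neq t$ of $G$.

Through auxiliary edges, every node reaches $s$ and is reached from $t$. These edges and any path from $s$ to $t$ therefore form a strongly connected graph. In particular, $G^*$ is strongly connected. Note also that a path of $G^*$ lies in $G$ if it avoids $p$ and $q$, uses no edge entering $s$, and uses no edge leaving $t$.

## 3 Redundancy Checking

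**Theorem 2** *All redundant clauses of a 2CNF formula can be found in time $O(nm)$.*

A single clause $a\vee b$ can be tested in time $O(m)$, by checking the consistency of $(\Pi\setminus\{a\vee b\})\cup\{\neg a,\neg b\}$. We can thus afford $O(n)$ direct tests and $O(n)$ graph searches. The following three cases prove the theorem.

### 3.1 Redundancy Checking: Inconsistent Formulae

Take paths from $x$ to $\neg x$ and back, as in Property 1. They use fewer than $4n$ clauses, which we test directly. These clauses form an inconsistent set, so every other clause is redundant.

### 3.2 Redundancy Checking: Clauses with an Implied Literal

Let $\Pi$ be consistent. For each literal $a$, search for a path from $\neg a$ to $a$. One exists exactly when $a$ is implied. The edges of a clause containing $a$ leave $\neg a$ or enter $a$, so the path uses at most two such clauses. We test these directly. Every other clause containing $a$ is redundant, because the path survives its removal.

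### 3.3 Redundancy Checking: Clauses without Implied Literals

Let $\Pi$ be consistent, and let neither literal of $a\vee b\in\Pi$ be implied. No path from $\neg a$ uses the edge $\neg b\to a$, since $\neg a$ does not reach $a$. By Lemma 1, the clause is redundant exactly when $b$ is reachable from another successor of $\neg a$ in the graph with $\neg a$ deleted.

We decide this for all successors $b_1,\dots,b_d$ of $\neg a$ together. Delete $\neg a$. For $h=1,\dots,d$, record whether $b_h$ is already marked, and then mark everything reachable from $b_h$, never entering a marked node. This examines each edge at most once, and finds the $b_h$ that are reachable from an earlier successor. Clear the marks and repeat in reverse order to find those reachable from a later successor. The cost is $O(m)$ for each $a$. □

## 4 Irredundant Equivalent Subsets (I.E.S.'s)

Size and presence are in NP, since equivalence and irredundancy of a guessed subset can be checked in polynomial time. The tables show where each remaining part of Theorem 1 is proved.

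**Size of I.E.S.**

| | inconsistent | consistent, some literal implied | consistent, no literal implied |
|---|---|---|---|
| acyclic | P (Thm. 4) | P (Thm. 3) | P (Thm. 3) |
| cyclic | see [BM06] | NP-complete (Thm. 5) | NP-complete (Thm. 5) |

**Presence in an I.E.S.**

| | inconsistent | consistent, some literal implied | consistent, no literal implied |
|---|---|---|---|
| acyclic | P (Thm. 6) | P (Thm. 3) | P (Thm. 3) |
| cyclic | NP-complete (Thm. 7) | NP-complete (Thm. 7) | NP-complete (Thm. 7) |

**Theorem 3** *Size and presence are polynomial for acyclic consistent 2CNF formulae. If such a formula implies no literal, it has a unique I.E.S.*

*Proof.* The set $N$ and all supports can be listed in polynomial time. By Lemma 4, a clause is in some I.E.S. exactly when it is in $N$ or in a support. A smallest I.E.S. is obtained by choosing a smallest support of each implied literal. If no literal is implied, the only I.E.S. is $N$. □

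## 5 Size of I.E.S.

### 5.1 Size of I.E.S.: Acyclic Inconsistent 2CNF Formulae

Let $d(a,b)$ be the distance from $a$ to $b$ in the graph of the formula, or $\infty$ if there is no path.

**Theorem 4** *The least size of an I.E.S. of an acyclic inconsistent 2CNF formula is*
$$\min_{a,b}\ \bigl(d(\neg a,a)+d(a,b)+d(b,\neg b)\bigr),$$
*where $a$ and $b$ range over all literals. It can be computed in time $O(nm)$.*

*Proof.* The clauses of any three paths $\neg a\Rightarrow a\Rightarrow b\Rightarrow\neg b$ form an inconsistent set. So the least size is at most the stated minimum.

Conversely, a smallest I.E.S. is a dumbbell by Corollary 1. With $a=l_i$ and $b=l_j$, it contains three such paths of lengths $i$, $j-i$ and $k-j+1$. Their sum is $k+1$, its number of clauses.

All distances are found by one breadth-first search from each literal. □

### 5.2 Size of I.E.S.: Cyclic Consistent 2CNF Formulae

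**Theorem 5** *Size is NP-complete for cyclic consistent 2CNF formulae that imply the negation of every variable. It is also NP-complete for those that imply no literal and make all variables equivalent.*

*Proof.* For the first claim we reduce from question (A). Take $D=G^*$, the formula $\Pi_D\cup\Sigma_2$, and the bound $|V|+1$. By Lemma 5, we are asking for a set $H$ of at most $|V|$ edges in which every node reaches both $p$ and $q$.

In such a set every node has an outgoing edge, and hence exactly one. Since $p$ and $q$ reach each other, they lie on a common cycle. This cycle must have the form
$$p\to s\Rightarrow t\to q\to v\Rightarrow u\to p,$$
so it contains the two disjoint paths of $G$ required by (A). Conversely, those two paths give such a cycle. Adding $w\to s$ for every node $w$ outside it yields a suitable $H$.

For the second claim, take $\Pi_D$ for an arbitrary strongly connected graph $D$ with at least two nodes, and the bound $|V|$. A strongly connected spanning subgraph with at most $|V|$ edges is precisely a Hamiltonian cycle. Graphs that are not strongly connected have no such cycle, so hardness follows from Lemma 5 and Property 2. □

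## 6 Presence in an I.E.S.

### 6.1 Presence in an I.E.S.: Acyclic Inconsistent 2CNF Formulae

**Theorem 6** *A clause of an acyclic inconsistent 2CNF formula is in some I.E.S. if and only if it survives the repeated deletion of clauses containing a pure literal. Presence is therefore polynomial for these formulae.*

*Proof.* An I.E.S. has no pure literal, so none of its clauses can be the first of them to be deleted. Conversely, the formula that remains is acyclic and has no pure literal. By Lemma 3 each of its clauses lies in a dumbbell, which is an I.E.S. □

### 6.2 Presence in an I.E.S.: Cyclic 2CNF Formulae

**Theorem 7** *Presence is NP-complete for each of the following classes of cyclic 2CNF formulae, even when the given clause lies on a cycle:*

1. *inconsistent formulae;*
2. *consistent formulae that imply the negation of every variable;*
3. *consistent formulae that imply no literal and make all variables equivalent.*

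*Proof.* Let $D=G^*$ and $\gamma=\neg u\vee v$. This clause lies on a cycle because $D$ is strongly connected. For each $i$, we show that $\gamma$ is in some I.E.S. of $\Pi_D\cup\Sigma_i$ if and only if the answer to question (B) is positive.

Suppose that $G$ has disjoint paths $P$ from $s$ to $u$ and $Q$ from $v$ to $t$. Let $H$ consist of $P$, the edge $u\to v$, $Q$, and the auxiliary edges. It is strongly connected, so $\Pi_H\cup\Sigma_i$ is an equivalent subset.

Make $p$ and the nodes of $P$ true, and all other nodes false. This satisfies $\Sigma_i$. An auxiliary edge that starts at a true node ends at $s$ or $p$. Hence $u\to v$ is the only edge of $H$ from a true node to a false one, and $\gamma$ is the only violated clause. Thus $\gamma$ is irredundant in $\Pi_H\cup\Sigma_i$, and belongs to an I.E.S.

Conversely, let $\Pi_H\cup\Sigma_i$ be an I.E.S. containing $\gamma$. By Lemma 5, $H$ contains a path from $p$ to $q$. We claim that this path uses $u\to v$. Suppose that it does not.

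- For $i=1$, condition $C_1$ still holds without $u\to v$.
- For $i=2,3$, the node $q$ also reaches $p$ in $H$. So $H$ contains $q\to v$ and $u\to p$, the only edges leaving $q$ and entering $p$. Then $u\to p\Rightarrow q\to v$ bypasses $u\to v$.

Either way $\gamma$ is redundant, a contradiction. The path therefore has the form
$$p\to s\Rightarrow u\to v\Rightarrow t\to q,$$
and contains the two disjoint paths of $G$ required by (B). □

Theorems 2–7 together prove Theorem 1.

## 7 Horn Formulae

All formulae $\Pi_D\cup\Sigma_i$ are Horn, and entailment is polynomial for Horn formulae. Theorems 5 and 7 therefore hold with "Horn" in place of "2CNF". A closely related presence problem for Horn axioms is shown to be NP-hard in [PS09]. Size is also NP-complete for inconsistent Horn formulae with clauses of unbounded length [Lib05, Theorem 12]. That result lies outside Theorem 1, and its reduction from vertex cover is already only a few lines long.

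## References

[AGU72] A. Aho, M. Garey, and J. Ullman. The transitive reduction of a directed graph. *SIAM Journal on Computing*, 1(2):131–137, 1972.

[AK26] H. Abbasizanjani and O. Kullmann. The classification of minimally unsatisfiable 2-CNFs — a fundamental study. arXiv:2003.03639, version of April 2026.

[APT79] B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123, 1979.

[BM06] J. Buresh-Oppenheim and D. Mitchell. Minimum witnesses for unsatisfiable 2CNFs. In *Theory and Applications of Satisfiability Testing (SAT 2006)*, LNCS 4121, 2006.

[CR92] V. Chvátal and B. Reed. Mick gets some (the odds are on his side). In *Proceedings of FOCS'92*, pages 620–627, 1992.

[EIS76] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

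[FHW80] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[HJB10] M. Heule, M. Järvisalo, and A. Biere. Clause elimination procedures for CNF formulas. In *Proceedings of LPAR-17*, 2010.

[Kar72] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[KC26] O. Kullmann and E. Clewer. Simple minimally unsatisfiable subsets of 2-CNFs. arXiv:2603.10944, 2026.

[Lib05] P. Liberatore. Redundancy in logic II: 2CNF and Horn propositional formulae. arXiv:cs/0506074, 2005.

[PS09] R. Peñaloza and B. Sertkaya. Axiom pinpointing is hard. In *Proceedings of the International Workshop on Description Logics (DL 2009)*, 2009.
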